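\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Bk}{\mathcal B_\kappa}
\newcommand{\So}{\mathcal S_\omega}
\newcommand{\EBT}{E_r^{\mathrm{BT}}}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{remark}{Remark}

\title{Balanced truncation for bilinear systems -- comparison with the best reduced model and the choice of the Gramian scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare balanced truncation (BT) of bilinear systems with non-zero initial states to the best reduced model of the same order. All time-invariant models that are affine in their state compete, and the $L^2$-error is taken for the worst control and initial state in fixed balls. Let the best error be at most $\eps$ and put $L=\log(1/\eps)$. For uniformly dissipative systems with bounded coefficients and fixed numbers of inputs, outputs and initial directions, we prove that BT has error at most $\eps\exp\{O(L\log\log L/\log L)\}=\eps^{1-o(1)}$ as $\eps\to0$, if the scaling parameter of the Gramians is $\gamma=(L/\log L)^{1/2}$. This holds uniformly in the full and the reduced dimension. The order of the loss is sharp, even if $\gamma$ is tuned to the system. A rule $\gamma(\eps)$ achieving the exponent $1-o(1)$ for all such systems must satisfy $\gamma=L^{1/2+o(1)}$. If the drift matrix is sectorial but arbitrarily stiff, the exponent becomes $1/3$ for zero and $1/6$ for non-zero initial states. Both values are sharp for $\gamma$ up to any fixed power of $L$. The main tool is a converse estimate, which bounds the truncated Hankel singular values by the error of any competing model.
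\end{abstract}

\section{Introduction}

The subject of this paper is the bilinear system
\begin{subequations}\label{sys}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t)+\sum_{k=1}^mN_kx(t)u_k(t),\qquad x(0)=x_0=X_0v,\\
y(t)&=Cx(t),\qquad t\ge0,
\end{align}
\end{subequations}
with a Hurwitz matrix $A\in\R^{n\times n}$, $N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$, $X_0\in\R^{n\times q}$ and $C\in\R^{p\times n}$. By a \emph{model of order $r$} we mean a system
\begin{align}\label{model}
\dot z=F(u)z+f(u),\qquad z(0)=Z_0v,\qquad \hat y=H(u)z+h(u),\qquad z(t)\in\R^r,
\end{align}
where $F,f,H,h$ are arbitrary functions of the current value of the control. Fix $R>0$. The \emph{error} of \eqref{model} is the supremum of $\|y-\hat y\|_{L^2}$ over all $\|v\|\le1$ and all compactly supported step functions $u$ with $\|u\|_{L^2}\le R$. Step functions are used so that no regularity is required of \eqref{model}. We write $E_r$ for the infimum of this error over all models of order $r$.

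For linear systems with $x_0=0$, the Hankel singular values (HSVs) $\sigma_i$ describe $E_r$ from both sides. One has $\sigma_{r+1}\le E_r/R\le2\sum_{i>r}\sigma_i$, and balanced truncation (BT) satisfies the upper bound \citep{enns,glover}. The HSVs are also Kolmogorov widths \citep{unger}. So they tell us whether a linear system can be reduced at all.

For bilinear systems, BT is based on generalized Lyapunov equations \citep{albaiyat,bennerdamm}. Upper error bounds were obtained by \citet{becker} and \citet{red21}, by \citet{red20} for Gramians defined through matrix inequalities, and by \citet{red26} for quadratic bilinear systems. \citet{zuyev} bound the widths of reachable sets from above. Our starting point is the work of \citet{source}, who split \eqref{sys} into an initial value part and a control part and prove $L^2$-bounds for both; see \citet{werner} for an extension to unstable systems. Their Gramians are formed with $N_k/\gamma$ in place of $N_k$, a device that goes back to \citet{condon} and \citet{bennerdamm}. They observe numerically that the quality of the reduced model depends on $\gamma$, and they leave the optimal choice of $\gamma$ as an open problem.

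None of these results compares BT with $E_r$, and we know of no earlier lower bound for $E_r$ in terms of the HSVs of a bilinear system. The obstacle is that the Gramians measure the response to white noise, whereas $E_r$ only involves controls of finite energy. We show that the obstacle can be overcome if $\gamma$ grows with the accuracy at a specific rate. Suppose that $E_r\le\eps$, let $L=\log(1/\eps)$, and normalize the system as in Definition \ref{classes}. For fixed $m,p,q,R$ and $\eps\to0$, the following holds uniformly in $n$ and $r$.
\begin{itemize}
\item Given a fixed bound on $\|A\|$, BT of order $r$ with $\gamma=(L/\log L)^{1/2}$ has error at most $\eps\exp\{cL\log\log L/\log L\}$, where $c$ is an absolute constant. An explicit function of the truncated HSVs, minimized over $\gamma$, lies between $E_r$ and $E_r^{1-o(1)}$ (Theorem \ref{main}).
\item This loss is sharp up to the value of $c$, even for the best $\gamma$ for each system (Theorem \ref{sharploss}). A rule $\gamma(\eps)$ giving the exponent $1-o(1)$ for all these systems must satisfy $\gamma=L^{1/2+o(1)}$, and a constant $\gamma$ guarantees no positive exponent (Theorem \ref{sharpgamma}).
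\item If $A$ is only uniformly sectorial, for instance symmetric, the same method has error at most $\eps^{1/3-o(1)}$ for zero initial states and $\eps^{1/6-o(1)}$ in general. Neither exponent can be improved by any $\gamma$ bounded by a fixed power of $L$ (Theorems \ref{main} and \ref{sharpstiff}).
\end{itemize}
The method needs two Lyapunov equations and no splitting. For $B=0$, it is the BT scheme of \citet{source}. All of their reduced models, including those with quadratic control terms, are of the form \eqref{model} if the orders of the two parts are added. Models that are nonlinear in their state are not covered. We also stress that the comparison with $E_r$ is asymptotic. The exponent converges slowly, and we make no claim about the constants at practical tolerances.

Section \ref{sec:classes} fixes the setting and extracts the one property of \eqref{model} that we use. Section \ref{sec:gram} contains the converse estimate for the HSVs, which is the core of the paper. It is applied to BT in Section \ref{sec:bt}, and Section \ref{sec:sharp} gives the examples proving sharpness. The longer proofs are collected in the appendices.

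\section{System classes and fundamental solutions}\label{sec:classes}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_i$ for unit vectors, and $G=[B\ \ X_0]$.

\begin{defn}\label{classes}
System \eqref{sys} is normalized if
\[
A+A^\top\le-2I,\qquad\sum_{k=1}^m\|N_k\|^2\le1,\qquad\|G\|\le1,\qquad\|C\|\le1.
\]
A normalized system belongs to $\Bk$, $\kappa\ge1$, if $\|A\|\le\kappa$. It belongs to $\So$, $0<\omega\le1$, if $\|\e^{A\zeta}\|\le1$ for all $\zeta\in\mathbb C$ such that $|\zeta-t|\le\omega t$ for some $t>0$.
\end{defn}

Every system with a Hurwitz matrix $A$ can be normalized by changing coordinates and rescaling $t$, $u$, $v$ and $y$. Normalized systems with $A=A^\top$ lie in $\mathcal S_1$. Hence $\So$ covers, for example, discretized heat equations with distributed control and observation, uniformly in the mesh. Since $\Re(\zeta x^*Ax)\le-\Re\zeta+\|A\|\,|\Im\zeta|$ for $\|x\|=1$ and $\Re\zeta\ge0$, we have $\Bk\subset\mathcal S_{1/(1+\kappa)}$.

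We call $m,p,q,R$ and $\kappa$ or $\omega$ the \emph{data}. ``Small $\eps$'' means that $\eps>0$ lies below a threshold depending on the data only. We set
\begin{align}\label{scales}
L=\log\frac1\eps,\qquad J=\frac{L}{\log L},\qquad\Gamma=(\log L)^J=\eps^{-\log\log L/\log L},
\end{align}
so that $L^{-J}=\eps$ and $J^{-J}=\eps\Gamma$. The relation $a\preceq b$ means that $a\le\Gamma^cb$ for small $\eps$, with an absolute constant $c$. In particular, $K^J\preceq1$ and $L^K\preceq1$ whenever $K$ depends on the data only.

Let $\Phi_u(t,s)$ be the fundamental solution of $\dot x=(A+\sum_ku_kN_k)x$. For a normalized system and any real or complex control,
\begin{align}\label{fund}
\|\Phi_u(t,s)\|\le\exp\Big\{-(t-s)+\int_s^t\|u\|\Big\}\le\exp\Big\{-\frac{t-s}2+\frac12\|u\|_{L^2}^2\Big\}.
\end{align}
Put $\varrho=\min\{1,R/2\}$ and let $\mathcal U$ be the set of step controls with $\|u\|_{L^2}\le\varrho$. We define two absolutely convex hulls in $\R^n$:
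\begin{align*}
\mathcal X&=\operatorname{absconv}\{x(t):\ t\ge0,\ u\in\mathcal U,\ \|v\|\le1\},\\
\mathcal Y&=\operatorname{absconv}\Big\{\int_0^T\Phi_u(t,0)^\top C^\top\phi(t)\,dt:\ T>0,\ u\in\mathcal U,\ \|\phi\|_{L^2}\le1\Big\}.
\end{align*}
They consist of combinations of reachable states and of output measurements, respectively. An accurate model forces their pairing to be nearly of rank $r$.

\begin{lem}\label{rank}
If $E_r\le\eps$, there are maps $x\mapsto\hat x$ and $\eta\mapsto\hat\eta$ from $\mathcal X$ and $\mathcal Y$ to $\R^r$ such that $|\eta^\top x-\hat\eta^\top\hat x|\le4\eps$ for all $x\in\mathcal X$ and $\eta\in\mathcal Y$.
\end{lem}
\begin{proof}
Take a model with error at most $2\eps$ and fundamental solution $\hat\Phi_u$. Start from $v$, apply a control from $\mathcal U$ up to time $t_0$, and continue with a shifted copy of $u\in\mathcal U$. The combined control has norm at most $R$. From its output error at time $t_0+t$, subtract the output error at time $t$ belonging to $v=0$ and the control $u$. Both systems are time-invariant and affine in the state, so that
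\[
\big\|C\Phi_u(\cdot,0)x(t_0)-H(u(\cdot))\hat\Phi_u(\cdot,0)z(t_0)\big\|_{L^2}\le4\eps.
\]
Testing with $\phi$ proves the claim for the generators of the hulls, with $\hat x=z(t_0)$ and $\hat\eta=\int_0^T\hat\Phi_u(t,0)^\top H(u(t))^\top\phi(t)\,dt$. For any element of a hull, fix one representation as an absolutely convex combination of generators, and use the same combination of their images.
\end{proof}

\section{Gramians and converse estimates}\label{sec:gram}

\subsection{Gramians and reachable states}

For $\gamma\ge1$, the Gramians $P$ and $Q$ of a normalized system are defined by
\begin{subequations}\label{gram}
\begin{align}
AP+PA^\top+\frac1{\gamma^2}\sum_{k=1}^mN_kPN_k^\top&=-GG^\top,\\
A^\top Q+QA+\frac1{\gamma^2}\sum_{k=1}^mN_k^\top QN_k&=-C^\top C.
\end{align}
\end{subequations}
The idea of appending $X_0$ to $B$ is due to \citet{hra} in the linear case. The operator $\mathcal T(X)=\int_0^\infty\e^{At}X\e^{A^\top t}dt$ has norm at most $1/2$, and
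\begin{align}\label{fix}
P=\mathcal T\Big(GG^\top+\gamma^{-2}\sum_kN_kPN_k^\top\Big).
\end{align}
Thus $P$, and likewise $Q$, exists uniquely, and $0\le P,Q\le I$. The HSVs $\sigma_1\ge\sigma_2\ge\cdots$ are the square roots of the eigenvalues of $PQ$, and we put $\tau_r(\gamma)=\sum_{i>r}\sigma_i$.

Iterating \eqref{fix} expresses $P$ through the Volterra kernels
\[
\psi(\alpha)=\e^{Ag_j}N_{k_j}\e^{Ag_{j-1}}\cdots N_{k_1}\e^{Ag_0}Ge_l,\qquad\alpha=(j,l,k_1,\dots,k_j,g),\quad g\in(0,\infty)^{j+1}.
\]
Let $\mu$ be the measure that sums over $j\ge0$, $l$ and $k_1,\dots,k_j$ and integrates with respect to $\gamma^{-2j}dg$. Define $\psi^*$ and $\mu^*$ in the same way from $(A^\top,N_k^\top,C^\top)$. Then
\begin{align}\label{kernels}
P=\int\psi\psi^\top d\mu,\qquad Q=\int\psi^*(\psi^*)^\top d\mu^*.
\end{align}
Propositions 3.1 and 3.2 of \citet{source} say that directions which are small for the Gramians are small for the system. We need the reverse implication. Set
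\[
\pi(g)=1\quad\text{when working in }\Bk,\qquad\pi(g)=\prod_{i=0}^j\min\{1,g_i\}\quad\text{when working in }\So.
\]

\begin{prop}\label{recover}
There is an absolute constant $c_1$ with the following property. Let the system lie in $\Bk$ or $\So$, let $\eps$ be small and $\gamma=\sqrt J$, and put $\Lambda(\alpha)=\Gamma^{c_1}\gamma^j/\pi(g)$. If $j\le2J$ and $\pi(g)\ge\eps$, then
\[
\operatorname{dist}\big(\psi(\alpha),\Lambda(\alpha)\mathcal X\big)\le\Gamma^{c_1}\eps,\qquad\operatorname{dist}\big(\psi^*(\alpha),\Lambda(\alpha)\mathcal Y\big)\le\Gamma^{c_1}\eps.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:recover}.
\end{proof}

This explains the value of $\gamma$. A kernel of degree $j$ is probed by $j+1$ pulses that share a fixed amount of energy, which costs a factor of about $j^{j/2}$. At accuracy $\eps$, only degrees $j=O(J)$ matter. For these, the weight $\gamma^{-2j}$ in $\mu$ absorbs the squared cost if $\gamma^2=J$.

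\subsection{Hankel singular values and the optimal error}

The next lemma allows us to pass from a single HSV to the whole tail without a factor depending on $n$.

\begin{lem}\label{schatten}
Let the system lie in $\Bk$ or $\So$, and let $\gamma=\sqrt J$ and $s=6\log\log L/\log L$. Then $\sum_i\sigma_i^s\preceq1$.
\end{lem}
\begin{proof}
See Appendix \ref{app:schatten}.
\end{proof}

\begin{thm}\label{converse}
Let $\eps$ be small and $E_r\le\eps$. Then $\tau_r(\sqrt J)\preceq\eps$ for systems in $\Bk$, and $\tau_r(\sqrt J)\preceq\eps^{1/3}$ for systems in $\So$.
\end{thm}
\begin{proof}
Let $\gamma=\sqrt J$. Put $(\rho,\delta)=(1,\eps)$ for $\Bk$ and $(\rho,\delta)=(\eps^{2/3},\eps^{1/3})$ for $\So$, so that $\eps/\rho=\delta$. With $|g|=\sum_ig_i$, let
\[
\Omega_0=\{\alpha:\ j\le2J,\ |g|\le2L\},\qquad\Omega=\{\alpha\in\Omega_0:\ \pi(g)\ge\rho\}.
\]

\emph{Step 1: the index sets.} The normalization gives $\sum_{k_1,\dots,k_j}\|\psi\|^2\le\e^{-2|g|}$. Hence
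\begin{align}\label{outside}
\int_{\Omega_0^c}\|\psi\|^2d\mu\le(m+q)\Big(\sum_{j>2J}J^{-j}+\e^{-2L}\sum_{j\ge0}J^{-j}\Big)\preceq\eps^2.
\end{align}
Let $b=1/\log L$. On $\Omega_0$ we have $1\le\e^{2J}\e^{-b|g|}$. Since $\int_0^\infty\min\{1,t\}^{b-1}\e^{-bt}dt\le2/b$, it follows that
\[
\int_{\Omega_0}\gamma^{2j}\pi^{b-1}d\mu\le(m+q)\e^{2J}\sum_{j\le2J}m^j(2\log L)^{j+1}\preceq1.
\]
Moreover, $\rho^{-b}\le\e^J$. We have $\pi^{-2}\le\rho^{-1-b}\pi^{b-1}$ on $\Omega$, and $1\le\rho^{1-b}\pi^{b-1}$ on $\Omega_0\setminus\Omega$. The latter set is empty for $\Bk$. In both cases we obtain
\begin{align}\label{volumes}
\mu(\Omega)\preceq1,\qquad\int_\Omega\Lambda^2d\mu\preceq\rho^{-1},\qquad\mu(\Omega_0\setminus\Omega)\preceq\delta^2.
\end{align}
The same estimates hold for $\psi^*$ and $\mu^*$.

\emph{Step 2: an approximation of rank $r$.} Define $\mathcal R\phi=\int\psi\phi\,d\mu$ on $L^2(\mu)$ and $\mathcal O\phi=\int\psi^*\phi\,d\mu^*$ on $L^2(\mu^*)$. By \eqref{kernels}, both operators are contractions, and the HSVs are the singular values of $\mathcal O^*\mathcal R$.

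For $\alpha\in\Omega$, let $x(\alpha)$ be the first element of a fixed dense sequence in $\mathcal X$ with $\|\psi(\alpha)-\Lambda(\alpha)x(\alpha)\|<2\Gamma^{c_1}\eps$. It exists by Proposition \ref{recover}, and $x(\cdot)$ is measurable and countably valued. Choose $\eta(\alpha)\in\mathcal Y$ for $\psi^*$ in the same way. Let $\mathcal R_1$ and $\mathcal O_1$ be the operators with kernels $\Lambda x1_\Omega$ and $\Lambda\eta1_\Omega$. Estimating Hilbert--Schmidt norms by \eqref{outside} and \eqref{volumes} gives $\|\mathcal R-\mathcal R_1\|\preceq\delta$ and $\|\mathcal O-\mathcal O_1\|\preceq\delta$. Thus $\|\mathcal O^*\mathcal R-\mathcal O_1^*\mathcal R_1\|\preceq\delta$.

On $\Omega\times\Omega$, the operator $\mathcal O_1^*\mathcal R_1$ has the kernel $\Lambda(\alpha')\Lambda(\alpha)\eta(\alpha')^\top x(\alpha)$. We replace $\eta^\top x$ by $\hat\eta^\top\hat x$. By Lemma \ref{rank} and \eqref{volumes}, the change has Hilbert--Schmidt norm $\preceq\eps/\rho=\delta$. The new kernel is square integrable, and its sections for fixed $\alpha$ lie in the span of the $r$ components of $\Lambda\hat\eta1_\Omega$. It therefore defines an operator of rank at most $r$, and so $\sigma_{r+1}\preceq\delta$.

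\emph{Step 3: the tail.} For $s$ as in Lemma \ref{schatten}, we have $\eps^{-s}=\Gamma^6$. Consequently, $\tau_r\le\sigma_{r+1}^{1-s}\sum_i\sigma_i^s\preceq\delta^{1-s}\preceq\delta$.
\end{proof}

\section{Balanced truncation and the best reduced model}\label{sec:bt}

\subsection{The reduced system and an a priori bound}

Factorize $P=KK^\top$ and $Q=MM^\top$, and take a singular value decomposition $M^\top K=U\Sigma Z^\top$. Let $U_1,\Sigma_1,Z_1$ belong to the $r$ largest singular values, with zero values omitted and ties broken arbitrarily. With $V=KZ_1\Sigma_1^{-1/2}$ and $W=MU_1\Sigma_1^{-1/2}$, BT yields the bilinear system with coefficients
\begin{align}\label{bt}
(\tilde A,\tilde N_k,\tilde B,\tilde X_0,\tilde C)=(W^\top AV,\ W^\top N_kV,\ W^\top B,\ W^\top X_0,\ CV).
\end{align}
We denote its output by $\tilde y$ and its error by $\EBT(\gamma)$. Clearly $E_r\le\EBT(\gamma)$.

To apply Theorem \ref{converse}, we need an upper bound involving only $\tau_r$. We obtain it by viewing \eqref{sys} as a linear time-varying system and using the argument of \citet{sandberg}, a version of which also underlies \citet{red20}. The initial state is generated approximately by an input $w$ acting in the past; \citet{hra} use a related approximation. Let $\|x\|_Q^2=x^\top Qx$.

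\begin{lem}\label{upper}
Let the system be normalized, $\gamma\ge1$ and $\tau=\tau_r(\gamma)$. For $w\in L^2(0,\infty;\R^{m+q})$, put $x_w=\int_0^\infty\e^{At}Gw(t)\,dt$. Then, for all $u\in L^2$,
\[
\|y-\tilde y\|_{L^2}\le\exp\big\{\tfrac12\gamma^2\|u\|_{L^2}^2\big\}\big(2\tau\|u\|_{L^2}+4\tau\|w\|_{L^2}+2\|x_0-x_w\|_Q\big).
\]
\end{lem}

\begin{prop}\label{apriori}
Let $\gamma\ge1$ and $\tau=\tau_r(\gamma)$. For all $u\in L^2$ and $v\in\R^q$,
\[
\|y-\tilde y\|_{L^2}\le\exp\big\{\tfrac12\gamma^2\|u\|_{L^2}^2\big\}\big(2\tau\|u\|_{L^2}+\varphi(\tau)\|v\|\big),
\]
where $\varphi(0)=0$ and, for $\tau>0$,
\[
\varphi(\tau)=\tau\Big(2+4\sqrt{2\kappa\lceil\kappa\log^+(1/\tau)\rceil}\Big)\quad\text{in }\Bk,\qquad\varphi(\tau)=7\sqrt{\tau/\omega}\quad\text{in }\So.
\]
\end{prop}

Both statements are proved in Appendix \ref{app:upper}. They do not conflict with the known failure of tail bounds for Gramians of the type \eqref{gram} \citep{bdc}, which concerns stochastic systems.

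\subsection{Main result}

The factor $\exp\{\gamma^2R^2/2\}$ favours small $\gamma$, while Theorem \ref{converse} uses a large one. For $\gamma^2=J$ the two are compatible. We denote the resulting a priori bound by
\[
\beta_r(\gamma)=\e^{\gamma^2R^2/2}\big(2R\,\tau_r(\gamma)+\varphi(\tau_r(\gamma))\big).
\]

\begin{thm}\label{main}
There is an absolute constant $c$ such that the following holds for small $\eps$, for all $n$ and $r$, and for $\gamma=(L/\log L)^{1/2}$, with $L$ and $\Gamma=\eps^{-o(1)}$ as in \eqref{scales}.
\begin{enumerate}
\item[(a)] If the system lies in $\Bk$ and $E_r\le\eps$, then
\[
E_r\le\EBT(\gamma)\le\beta_r(\gamma)\le\Gamma^c\eps.
\]
\item[(b)] If the system lies in $\So$ and $E_r\le\eps$, then, for all $v$ and all $\|u\|_{L^2}\le R$,
\[
\|y-\tilde y\|_{L^2}\le\Gamma^c\big(\eps^{1/3}\|u\|_{L^2}+\eps^{1/6}\|v\|\big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
We insert Theorem \ref{converse} into Proposition \ref{apriori} and use $\e^{JR^2/2}\preceq1$. This gives (b). For (a), note that $\varphi(\tau)\le14\kappa\,\tau\sqrt{\log(1/\tau)}$ for $0<\tau\le1/\e$, and that the right-hand side increases in $\tau$ on this interval. Hence $\tau\preceq\eps$ implies $\varphi(\tau)\preceq\eps$.
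\end{proof}

One does not have to know $E_r$ in order to use this result. If $E_r>0$, taking $\eps=E_r$ in (a) gives
\[
E_r\le\inf_{\gamma\ge1}\beta_r(\gamma)\le E_r^{1-o(1)}\qquad\text{as }E_r\to0,\text{ uniformly in }\Bk.
\]
In this sense, the family of HSVs $\sigma_i(\gamma)$ determines how far a system in $\Bk$ can be reduced. Any $\gamma$ that minimizes $\beta_r$ up to a factor of two yields a reduced system with error at most $E_r^{1-o(1)}$. \citet{source} proposed, on numerical grounds, to select $\gamma$ by minimizing an error bound. For the bound $\beta_r$, this strategy is now justified.

\begin{remark}
\citet{source} also consider singular perturbation approximation for $B=0$. They ask whether it preserves asymptotic stability of the generalized Lyapunov operator, and whether its reduced reachability Gramian always exists. The answer to both questions is no, which is one reason for working with BT. Take $\gamma=1$ and
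\[
A=\begin{bmatrix}-6&-2\\4&-4\end{bmatrix},\quad N_1=\begin{bmatrix}3&1\\0&0\end{bmatrix},\quad X_0=\begin{bmatrix}1&2\\-2&-2\end{bmatrix},\quad C=\sqrt6\begin{bmatrix}1&-1\end{bmatrix}.
\]
Then $P=Q=\diag(2,1)$ solve \eqref{gram}, and the Lyapunov operator is asymptotically stable because $X_0X_0^\top>0$. The reduced coefficients are $\bar A=A_{11}-A_{12}A_{22}^{-1}A_{21}=-8$ and $\bar N=N_{1,11}-N_{1,12}A_{22}^{-1}A_{21}=4$. Since $2\bar A+\bar N^2=0$, the reduced Gramian would be $\int_0^\infty5\,dt$.
\end{remark}

\section{Sharpness}\label{sec:sharp}

The \emph{size} of a system is the error of the model $\hat y=0$. Our examples are \emph{direct sums}: the matrices $A$, $N_k$ and $C$ are block diagonal, and each column of $G$ is supported in one block. The Gramians are then block diagonal. In every example the sum over $j$ in \eqref{kernels} is finite, so that the Gramians exist for all $\gamma>0$.

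\begin{lem}\label{decoy}
Consider the direct sum of a target block of dimension $r$ and further blocks whose sizes add up to at most $\eps$. Then $E_r\le\eps$. If the further blocks have $r$ HSVs that exceed all HSVs of the target, then $\EBT(\gamma)$ is at least the size of the target.
\end{lem}
\begin{proof}
For the first claim, use the target as the model. The columns of $V$ are eigenvectors of $PQ$ for its $r$ largest eigenvalues. Under the second assumption they vanish on the target block, and so the corresponding rows of $\tilde C$ are zero.
\end{proof}

A \emph{chain of length $j$} is the system with $m=1$, $B=0$ and
\[
\dot\xi_0=-\xi_0,\quad\xi_0(0)=v,\qquad\dot\xi_i=-\xi_i+u\xi_{i-1},\quad\xi_i(0)=0\quad(1\le i\le j),\qquad y=c_0\xi_j.
\]
Its Gramians are diagonal, with entries $\frac12(2\gamma^2)^{-i}$ and $\frac12c_0^2(2\gamma^2)^{i-j}$. Its output is $c_0v\e^{-t}(\int_0^tu)^j/j!$. The bound $|\int_0^tu|\le R\sqrt t$ and the choice $u=Rj^{-1/2}1_{[0,j]}$ show that its size is $c_0j^{-j/2}\e^{O(j+1)}$, where $0^0=1$ and the implied constant depends on $R$ only. Hence a chain of length $j$ and size $a$ has $j+1$ equal HSVs with value
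\begin{align}\label{chain}
a\,\big(\sqrt j/\gamma\big)^j\,\e^{O(j+1)},
\end{align}
and it is normalized if $a\le j^{-j/2}\e^{-K(j+1)}$ for a suitable $K=K(R)$.

We first show that the factor $\Gamma^c$ in Theorem \ref{main} is a feature of the method.

\begin{thm}\label{sharploss}
For small $\eps$, there are a system in $\mathcal B_3$ with $m=1$, $p=q=4$ and $B=0$, and an order $r$, such that $E_r\le\eps$ and $\EBT(\gamma)\ge\Gamma^{1/13}\eps$ for every $\gamma>0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:loss}.
\end{proof}

Next, we show that the growth rate of $\gamma$ is forced. In the following two theorems, the threshold for $\eps$ may also depend on the exponents $\vartheta$ and $\theta$.

\begin{thm}\label{sharpgamma}
Suppose that either (i) $0<2\vartheta<\theta<1$, or (ii) $\vartheta>1/2$ and $2/(2\vartheta+1)<\theta<1$. For small $\eps$, there are a system in $\mathcal B_1$ with $m=1$, $p=q\le3$ and $B=0$, and an order $r$, such that $E_r\le\eps$ and $\EBT(\gamma)\ge\eps^\theta$. The latter holds for all $\gamma\le L^\vartheta$ in case (i), and for all $\gamma\ge L^\vartheta$ in case (ii).
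\end{thm}
\begin{proof}
(i) The target is a chain of length $0$ and size $\eps^\theta$, and $r=1$. We add a chain of length $2\lfloor J\rfloor$ and size $\eps$, which is normalized because $J^{-J}=\eps\Gamma$. By \eqref{chain} and $L^{-J}=\eps$, its HSVs are at least $\eps^{2\vartheta+o(1)}$. They exceed the HSV of the target, and Lemma \ref{decoy} applies.

(ii) Let $k=\lfloor\theta J\rfloor$ and $r=2k+1$. The target is a chain of length $2k$ and size $\eps^\theta$, which is normalized for the same reason. We add two chains of length $k$ and size $\eps/2$. Together they have $2k+2$ HSVs. By \eqref{chain}, the ratio of the HSVs of the target to those of the added chains is at most
\[
\eps^{\theta-1}\big(\sqrt k/\gamma\big)^k\e^{O(k)}\le\eps^{\theta(\vartheta+1/2)-1+o(1)}<1.
\]
Again, Lemma \ref{decoy} applies.
\end{proof}

Finally, the smaller exponents for stiff systems cannot be improved.

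\begin{thm}\label{sharpstiff}
Let $\vartheta>0$. For small $\eps$, there are two normalized systems with $A=A^\top$, $n=6$, $m,p\le2$, $q=1$ and $E_4\le\eps$ such that the following holds for all $\gamma\le L^\vartheta$. The first has $X_0=0$ and $E_4^{\mathrm{BT}}(\gamma)\ge\eps^{1/3+o(1)}$. The second has $E_4^{\mathrm{BT}}(\gamma)\ge\eps^{1/6+o(1)}$.
\end{thm}
\begin{proof}
See Appendix \ref{app:stiff}.
\end{proof}

\appendix

\section{Proofs of Section \ref{sec:gram}}

\subsection{Proof of Proposition \ref{recover}}\label{app:recover}

It is classical that Volterra kernels can be measured with pulses \citep{schetzen} and that their degrees can be separated by varying the amplitude \citep{boyd}. Our task is to control the conditioning of these steps when the degree grows like $J$ and the energy stays bounded. We use two standard inequalities, due to Bernstein and Chebyshev. If $\mathsf p$ is a polynomial of degree at most $D$ and $0<\zeta_0<1$, then
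\begin{align}\label{poly}
\max_{|\zeta|=1}|\mathsf p(\zeta)|\le3^D\max_{[-1,1]}|\mathsf p|,\qquad|\mathsf p(0)|\le\Big(\frac{1+\sqrt{\zeta_0}}{1-\sqrt{\zeta_0}}\Big)^D\max_{[\zeta_0,1]}|\mathsf p|.
\end{align}
Fix $\alpha$ and a unit vector $\mathbf n\in\R^n$, and let $S=\sup_{x\in\mathcal X}|\mathbf n^\top x|$. By the separation theorem for convex sets, it suffices to show that
\begin{align}\label{goal}
|\mathbf n^\top\psi(\alpha)|\preceq\gamma^j\pi(g)^{-1}S+\eps,
\end{align}
together with the same estimate for $\psi^*$ and $\mathcal Y$.

\emph{Step 1: pulses.} Let $d=j+1$ and $h=(h_0,\dots,h_j)\in(0,1]^d$. Starting at time zero, arrange intervals $I_0,\dots,I_j$ of lengths $h_i$ such that $I_i$ is followed by a pause of length $g_i$. Let $T$ be the end of the last pause, and put $\phi_i=h_i^{-1/2}1_{I_i}$. For $a\in\mathbb C^d$, let $u_a=\sum_{i\ge1}a_i\phi_ie_{k_i}$. If $Ge_l$ is a column of $B$, we add the term $a_0\phi_0e_l$ to $u_a$. Define the entire function
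\[
\xi(a)=a_0\int_{I_0}\Phi_{u_a}(T,s)Ge_l\,\phi_0(s)\,ds.
\]
We claim that
\begin{align}\label{real}
|\mathbf n^\top\xi(a)|\le2S\qquad\text{for }a\in\R^d,\ \|a\|\le\varrho.
\end{align}
For a column of $B$, the vector $\xi(a)$ is the difference of the states at time $T$ with $v=0$ and the amplitudes $a$ and $(0,a_1,\dots,a_j)$. For a column of $X_0$, the vector $\Phi_{u_a}(T,s)Ge_l$ is the difference of the states reached from $Ge_l$ and from $0$ under the control $u_a(s+\cdot)$. Moreover, $\xi(a)$ is $a_0h_0^{1/2}$ times an average of these vectors. This proves \eqref{real}.

In the dual case, we define $\xi$ from $(A^\top,N_k^\top,C^\top)$, without the extra term in $u_a$. The fundamental solution of the transposed coefficients is $\Phi_{\check u}(T-s,0)^\top$, where $\check u=u_a(T-\cdot)$. Therefore $\xi(a)\in\mathcal Y$, and \eqref{real} holds as well. From now on the two cases are identical.

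\emph{Step 2: the part of degree $d$.} By \eqref{fund}, we have $\|\xi(a)\|\le\|a\|\e^{\|a\|^2/2}\le\e^{\|a\|^2}$. Expand $\xi=\sum_\nu\xi_\nu$ into homogeneous polynomials. Cauchy's estimate on the circle of radius $\sqrt\nu$ gives $\|\xi_\nu(a)\|\le(\e/\sqrt\nu)^\nu$ for $\|a\|\le1$. For $D=\lceil7J\rceil$ and small $\eps$, it follows that
\[
\sum_{\nu>D}\|\xi_\nu(a)\|\le\big(\e/\sqrt D\big)^D\le\e^D(\eps\Gamma)^{7/2}\le\eps^3.
\]
For $a$ as in \eqref{real}, the polynomial $t\mapsto\sum_{\nu\le D}\mathbf n^\top\xi_\nu(a)t^\nu$ is thus bounded by $2S+\eps^3$ on $[-1,1]$. The first inequality in \eqref{poly} yields $|\mathbf n^\top\xi_d(a)|\le3^D(2S+\eps^3)$.

\emph{Step 3: polarization.} Take $a_i=\pm\varrho/\sqrt d$, multiply $\xi_d(a)$ by the product of the $d$ signs, and average over all signs. Only monomials that are odd in every variable remain. In degree $d$, the only such monomial is $a_0\cdots a_j$. By variation of constants on each $I_i$, its coefficient is $\prod_ih_i^{1/2}\,\Psi(h)$, where
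\[
\Psi(h)=\int_{[0,1]^d}\e^{Ag_j'}N_{k_j}\cdots N_{k_1}\e^{Ag_0'}Ge_l\,ds,\qquad g_i'=g_i+(1-s_i)h_i+s_{i+1}h_{i+1},
\]
and $h_{j+1}=0$. Consequently,
\begin{align}\label{polar}
|\mathbf n^\top\Psi(h)|\le3^D\big(\sqrt d/\varrho\big)^d\prod_ih_i^{-1/2}\,(2S+\eps^3).
\end{align}

\emph{Step 4: extrapolation to zero width.} We have $\psi(\alpha)=\Psi(0)$, but \eqref{polar} degenerates as $h\to0$. Choose the reference widths
\[
\bar h_i=\frac1\kappa\quad\text{in }\Bk,\qquad\bar h_i=\frac\omega{2\e}\min\{1,g_{i-1}\}\min\{1,g_i\}\quad\text{in }\So,
\]
with $g_{-1}=1$. In both cases, $\prod_i\bar h_i^{-1/2}\preceq\pi(g)^{-1}$. The entire function $\mathsf f(\zeta)=\mathbf n^\top\Psi(\zeta\bar h)$ satisfies $|\mathsf f(\zeta)|\le\e^{\e d}\preceq1$ for $|\zeta|\le\e$. Indeed, in $\Bk$ we have $\|\e^{Ag_i'}\|\le\e^{\kappa|g_i'-g_i|}$, and in $\So$ we have $|g_i'-g_i|\le\omega g_i$. Therefore the Taylor polynomial $\mathsf p$ of $\mathsf f$ of degree $\lceil L\rceil$ satisfies $|\mathsf f-\mathsf p|\preceq\eps$ on $[0,1]$.

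Let $\zeta_0=(\log L)^{-2}$. Since $d\le3J$, we have $\zeta_0^{-d/2}\le\Gamma^3$ and $d^{d/2}\le3^{d/2}\gamma^{j+1}\preceq\gamma^j$. So \eqref{polar} gives
\[
\max_{[\zeta_0,1]}|\mathsf p|\preceq\gamma^j\pi(g)^{-1}(S+\eps^3)+\eps.
\]
For degree $\lceil L\rceil$, the factor in the second inequality of \eqref{poly} is $\e^{O(J)}\preceq1$. Hence the same bound holds for $|\mathsf p(0)|=|\mathbf n^\top\psi(\alpha)|$. As $\gamma^j\le J^J\le1/\eps$ and $\pi(g)\ge\eps$, this proves \eqref{goal}.\qed

\subsection{Proof of Lemma \ref{schatten}}\label{app:schatten}

It suffices to consider $\So$. For $0<s\le1$, the sum of the $s$th powers of the singular values is subadditive on compact operators \citep{mccarthy}. In particular, $[X]:=\tr X^{s/2}$ is subadditive on positive semidefinite matrices.

Let $\|b\|=1$. Then $\mathcal T(bb^\top)=\mathcal M\mathcal M^*$ with $\mathcal M\phi=\int_0^\infty\e^{At}b\,\phi(t)\,dt$. Cauchy's estimate at $t/2$, together with $\|\e^{At/2}\|\le\e^{-t/2}$, gives
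\[
\|A^i\e^{At}\|\le i!\,(\omega t/2)^{-i}\e^{-t/2}.
\]
Put $t_\nu=(1+\omega/4)^\nu$ for $\nu\in\mathbb Z$, and expand $\e^{At}b$ on $[t_\nu,t_{\nu+1}]$ into its Taylor series at $t_\nu$. This writes $\mathcal M$ as a sum of operators $\mathcal M_{\nu,i}$, $i\ge0$, of rank at most one, with
\[
\|\mathcal M_{\nu,i}\|\le2^{-i}t_\nu^{1/2}\e^{-t_\nu/2}\le2^{-i}(1+\omega/4)^{-|\nu|/2}.
\]
Summing the $s$th powers gives $[\mathcal T(bb^\top)]\le c_\omega s^{-2}$. By spectral decomposition, $[\mathcal T(X)]\le c_\omega s^{-2}[X]$ for all $X\ge0$. Now \eqref{fix} yields
\[
[P]\le c_\omega s^{-2}\big(m+q+m\gamma^{-s}[P]\big).
\]
For the given $s$, we have $\gamma^s=(\log L)^{3-o(1)}$ and $s^{-2}\le(\log L)^2$. So the last term can be absorbed for small $\eps$, and $[P]\le2c_\omega(m+q)s^{-2}\preceq1$. Finally, $Q\le I$ implies $\sum_i\sigma_i^s\le[P]$.\qed

\section{Proofs of Section \ref{sec:bt}}\label{app:upper}

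\subsection{Proof of Lemma \ref{upper}}

By \eqref{kernels}, the subspaces $\im P\supset\im G$ and $\ker Q\subset\ker C$ are invariant under $A$ and all $N_k$. Passing to $\im P/(\im P\cap\ker Q)$ does not change $y$, the seminorm $\|\cdot\|_Q$, the non-zero HSVs or \eqref{bt}. We may therefore assume that $P=Q=\Sigma>0$ is diagonal and that \eqref{bt} consists of the leading blocks. By density, we may also assume that $w$ has compact support.

Extend $u$ by zero to $t<0$, and put $\mathcal A(t)=A+\sum_ku_k(t)N_k-\frac12\gamma^2\|u(t)\|^2I$. Combining \eqref{gram} with $(N_k/\gamma-\gamma u_kI)^\top\Sigma(N_k/\gamma-\gamma u_kI)\ge0$ and its dual gives
\begin{align}\label{ltv}
\mathcal A^\top\Sigma+\Sigma\mathcal A\le-C^\top C,\qquad\mathcal A\Sigma+\Sigma\mathcal A^\top\le-GG^\top.
\end{align}
All leading blocks inherit these inequalities. Let $\lambda(t)=\exp\{\frac12\gamma^2\int_0^t\|u\|^2\}$. Set $\mathbf u(t)=w(-t)$ for $t<0$ and $\mathbf u(t)=(u(t),0)/\lambda(t)$ for $t\ge0$. Let $x^{(i)}$ solve the order $i$ truncation of $\dot x=\mathcal Ax+G\mathbf u$, starting from rest and padded with zeros.

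Consider $x_\pm=x^{(i)}\pm x^{(i-1)}$ in $\R^i$, with all coefficients truncated to order $i$. There is a scalar function $\chi$ such that
\[
\dot x_-=\mathcal Ax_-+\chi e_i,\qquad\dot x_+=\mathcal Ax_++2G\mathbf u-\chi e_i.
\]
Both vectors have the same last component $x_i$. From \eqref{ltv}, we find
\[
\frac d{dt}\,x_-^\top\Sigma x_-\le-\|Cx_-\|^2+2\sigma_ix_i\chi,\qquad\frac d{dt}\,x_+^\top\Sigma^{-1}x_+\le4\|\mathbf u\|^2-2\sigma_i^{-1}x_i\chi.
\]
Adding $\sigma_i^2$ times the second inequality to the first eliminates $\chi$. We integrate, take square roots and sum over $i>r$. For $\Delta=x^{(n)}-x^{(r)}$, the triangle inequality gives
\begin{align}\label{tail}
\Big(\|\Delta(t)\|_Q^2+\int_{-\infty}^t\|C\Delta\|^2\Big)^{1/2}\le2\tau\|\mathbf u\|_{L^2(-\infty,t)}.
\end{align}

For $t\ge0$, the functions $\lambda x^{(n)}$ and $\lambda x^{(r)}$ solve the full and the reduced bilinear equation, with initial states $x_w$ and $x^{(r)}(0)$. By \eqref{tail}, their outputs differ by at most $2\tau\lambda(\infty)(\|u\|_{L^2}+\|w\|_{L^2})$.

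It remains to correct the initial states. By the first inequality in \eqref{ltv}, changing an initial state by $x$ changes the output of either system by at most $\lambda(\infty)\|x\|_Q$. For the full system, the change is $x_0-x_w$. For the reduced system, it consists of the first $r$ components of $x_0-x^{(r)}(0)$. By \eqref{tail} at $t=0$, its norm is at most $\|x_0-x_w\|_Q+2\tau\|w\|_{L^2}$. Adding the three contributions proves the lemma.\qed

\subsection{Proof of Proposition \ref{apriori}}

In $\Bk$, let $Y=(A+\kappa I)(A-\kappa I)^{-1}$. For $\|x\|=1$,
\[
\frac{\|(A+\kappa I)x\|^2}{\|(A-\kappa I)x\|^2}\le\frac{2\kappa^2-2\kappa}{2\kappa^2+2\kappa}\le\e^{-2/\kappa},
\]
and hence $\|Y\|\le\e^{-1/\kappa}$. The orthonormal Laguerre functions $\ell_i$ with rate $\kappa$ satisfy $\sqrt{2\kappa}\int_0^\infty\e^{At}\ell_i(t)\,dt=(I-Y)Y^i$. For $w=\sqrt{2\kappa}\sum_{i<k}\ell_i\cdot(0,v)$, we obtain $\|w\|_{L^2}=\sqrt{2\kappa k}\,\|v\|$ and $x_0-x_w=Y^kx_0$. The claim follows from Lemma \ref{upper} and $Q\le I$, with $k=\lceil\kappa\log^+(1/\tau)\rceil$.

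In $\So$, take $w(t)=\nu\e^{-\nu t}(0,v)$. Then $\|w\|_{L^2}=\sqrt{\nu/2}\,\|v\|$ and $x_0-x_w=-A(\nu I-A)^{-1}x_0$. Dissipativity gives $\|A(\nu I-A)^{-1}\|\le1$ and $\|(\nu I-A)^{-1}\|\le1/\nu$, and Cauchy's estimate gives $\|A\e^{At}\|\le1/(\omega t)$. The dual of \eqref{fix} implies $Q\le2\int_0^\infty\e^{A^\top t}\e^{At}dt$. Therefore
\[
\|x_0-x_w\|_Q^2\le2\|v\|^2\int_0^\infty\min\{1,(\omega\nu t)^{-2}\}\,dt=\frac{4\|v\|^2}{\omega\nu}.
\]
The claim follows with $\nu=1/\tau$. If $\tau=0$, we let $k\to\infty$ or $\nu\to\infty$, respectively.\qed

\section{Proofs of Section \ref{sec:sharp}}

\subsection{Proof of Theorem \ref{sharploss}}\label{app:loss}

Let $k=2\lfloor J/4\rfloor$ and $\ell=\lceil\log L\rceil$. We first build a system whose HSVs are large compared with those of a chain of the same size.

A \emph{fast stage} is the scalar linear system with impulse response $\e^{-t}$ and unit input and output coefficients. A \emph{slow stage} has dimension $\ell$. Its drift is $-2I$ plus the lower shift matrix, its input vector is $e_1$, and its output vector is $2^{-\ell}(1,2,\dots,2^{\ell-1})$. Its impulse response is $2^{-\ell}\chi$, where
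\[
\chi(t)=\e^{-2t}\sum_{i<\ell}\frac{(2t)^i}{i!}\in[0,1].
\]
Markov's inequality for the Poisson distribution gives $\chi\ge1/2$ on $[0,\ell/4]$, so that $\|\chi\|_{L^2}^2\ge\ell/16$.

Connect $k$ slow and $k$ fast stages alternately. The first stage is slow and has no input and the initial state $ve_1$. Every later stage starts at zero and is driven by $u$ times the output of its predecessor. The final output is multiplied by
\[
c_0=2^{\ell k}\bar c,\qquad\bar c=\tfrac13\eps\,(k-1)!\,R^{1-2k}.
\]
We have $c_0\le\eps\exp\{\frac12(1+\log2)L+O(J)\}\le1$, so this cascade lies in $\mathcal B_3$.

Let $s_i$ and $f_i$ be the outputs of the $i$th slow and fast stage, multiplied by $2^{\ell i}$. Then $s_1=v\chi$, $f_i=\e^{-\cdot}*(us_i)$ and $s_{i+1}=\chi*(uf_i)$. Put $\bar u=\e^{-\cdot}*|u|$ and $U(t)=\int_0^t|u|\bar u$. Then $\|\bar u\|_{L^2}\le R$ and $U\le R^2$. By induction,
\[
|s_i|\le\frac{U^{i-1}}{(i-1)!},\qquad|f_i|\le\frac{\bar u\,U^{i-1}}{(i-1)!}.
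\]
Since $y=\bar cf_k$, the cascade has size at most $\eps/3$.

Its Gramians are block diagonal. The block of $P$ for a stage is the linear Gramian of that stage, multiplied by $\gamma^{-2}$ times the squared $L^2$-norm of the impulse response for each earlier stage. The same holds for $Q/c_0^2$ and the later stages. With $t=\sqrt k/\gamma$, each of the $k$ fast stages therefore contributes the HSV
\[
\sigma'=\bar c\,\gamma^{1-2k}\|\chi\|_{L^2}^k\,2^{-(k+1)/2}\ge\eps\,t^{2k-1}\ell^{k/2}\e^{-O(k)}.
\]

Now form the direct sum of the cascade, two chains of length $k/2-1$ and size $\eps/3$, and a target chain of length $k-1$ and size $\Gamma^{1/13}\eps$. All chains are normalized, because $k^{-k/2}=\eps^{1/4+o(1)}$. Let $r=k$. By \eqref{chain}, the two short chains have $k$ HSVs equal to $\sigma''=\eps\,t^{k/2-1}\e^{O(k)}$, and the HSVs of the target equal $\Gamma^{1/13}\eps\,t^{k-1}\e^{O(k)}$. For every $\gamma>0$,
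\[
\max\{\sigma',\sigma''\}\ge(\sigma')^{1/3}(\sigma'')^{2/3}\ge\eps\,t^{k-1}\ell^{k/6}\e^{-O(k)}\ge\eps\,t^{k-1}\,\Gamma^{1/12-o(1)}.
\]
This exceeds the HSVs of the target for small $\eps$, uniformly in $\gamma$. Lemma \ref{decoy} completes the proof.\qed

\subsection{Proof of Theorem \ref{sharpstiff}}\label{app:stiff}

Let $A_0=\diag(-1,-2)$, $b=(1,1)^\top/\sqrt2$ and $\lambda=(R^5/\eps)^{2/3}$. Consider the following block of dimension five with zero initial state:
\begin{gather*}
\dot x_1=A_0x_1+bu_1,\qquad\dot\xi=-\lambda\xi+u_1b^\top x_1,\qquad\dot x_2=A_0x_2+u_1b\,\xi,\\
y_1=\tfrac12b^\top\big(\lambda^{-1/2}x_1+x_2\big).
\end{gather*}
We show that it has an accurate model of order three, although four of its HSVs are large. The model is
\[
\dot z=A_0z+bu_1+\lambda^{1/2}u_1b\,\hat\xi,\qquad\dot{\hat\xi}=-\lambda\hat\xi+u_1b^\top z,\qquad\hat y_1=\tfrac12\lambda^{-1/2}b^\top z.
\]
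Put $g(t)=b^\top\e^{A_0t}b\in[0,\e^{-t}]$, $f=g*u_1$ and $\mathcal M\phi=g*\big(u_1(\e^{-\lambda\cdot}*(u_1\phi))\big)$. By Young's inequality, $\|f\|_{L^\infty}\le R$, and $\mathcal M$ maps $L^\infty$ to both $L^\infty$ and $L^2$ with norm at most $R^2/\lambda$. We have
\[
2\lambda^{1/2}y_1=f+\lambda^{1/2}\mathcal Mf,\qquad2\lambda^{1/2}\hat y_1=\sum_{i\ge0}\big(\lambda^{1/2}\mathcal M\big)^if.
\]
For small $\eps$ we have $\lambda\ge4R^4$, and hence $\|y_1-\hat y_1\|_{L^2}\le R^5\lambda^{-3/2}=\eps$.

Let $Y>0$ solve $A_0Y+YA_0=-bb^\top$, and put $\nu=b^\top Yb/(2\gamma^4)$. Solving \eqref{gram} shows that $\xi$ decouples in both Gramians, and that on $(x_1,x_2)$
\[
P=\begin{bmatrix}1&0\\0&\nu/\lambda\end{bmatrix}\otimes Y,\qquad Q=\frac14\begin{bmatrix}(1+\nu)/\lambda&\lambda^{-1/2}\\\lambda^{-1/2}&1\end{bmatrix}\otimes Y.
\]
The product of the two bracketed matrices has trace $(1+2\nu)/\lambda$ and determinant $\nu^2/\lambda^2$. Both of its eigenvalues are thus at least $\nu^2/((1+2\nu)\lambda)$. For $\gamma\le L^\vartheta$ and small $\eps$, the block therefore has four HSVs larger than $a:=L^{-4\vartheta-1}\eps^{1/3}$.

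We add a scalar block with output $y_2=\eta$. For the first system, it is $\dot\eta=-\eta/a+u_2$ with $\eta(0)=0$, and its size is $Ra$. For the second, it is $\dot\eta=-\eta/a$ with $\eta(0)=v$, and its size is $\sqrt{a/2}$. In both cases, keeping $\eta$ next to the model of order three gives $E_4\le\eps$. The HSV of the scalar block is $a/2$. As in Lemma \ref{decoy}, BT of order four therefore yields $\tilde y_2=0$. Its error is at least $Ra=\eps^{1/3+o(1)}$ for the first system and $\sqrt{a/2}=\eps^{1/6+o(1)}$ for the second.\qed

\begin{thebibliography}{99}

\bibitem[Al-Baiyat and Bettayeb(1993)]{albaiyat}
Al-Baiyat, S. A., \& Bettayeb, M. (1993). A new model reduction scheme for k-power bilinear systems. \emph{Proc. 32nd IEEE Conference on Decision and Control}, 22--27.

\bibitem[Becker and Hartmann(2018)]{becker}
Becker, S., \& Hartmann, C. (2018). Infinite-dimensional bilinear and stochastic balanced truncation with error bounds. arXiv:1806.05322.

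\bibitem[Benner and Damm(2011)]{bennerdamm}
Benner, P., \& Damm, T. (2011). Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems. \emph{SIAM J. Control Optim.}, 49(2), 686--711.

\bibitem[Benner et~al.(2017)]{bdc}
Benner, P., Damm, T., \& Rodriguez Cruz, Y. R. (2017). Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems. \emph{IEEE Trans. Autom. Control}, 62(2), 782--791.

\bibitem[Boyd et~al.(1983)]{boyd}
Boyd, S., Tang, Y. S., \& Chua, L. O. (1983). Measuring Volterra kernels. \emph{IEEE Trans. Circuits Syst.}, 30(8), 571--577.

\bibitem[Condon and Ivanov(2005)]{condon}
Condon, M., \& Ivanov, R. (2005). Nonlinear systems -- algebraic Gramians and model reduction. \emph{COMPEL}, 24(1), 202--219.

\bibitem[Enns(1984)]{enns}
Enns, D. F. (1984). Model reduction with balanced realizations: An error bound and a frequency weighted generalization. \emph{Proc. 23rd IEEE Conference on Decision and Control}, 127--132.

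\bibitem[Glover(1984)]{glover}
Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control}, 39(6), 1115--1193.

\bibitem[Heinkenschloss et~al.(2011)]{hra}
Heinkenschloss, M., Reis, T., \& Antoulas, A. C. (2011). Balanced truncation model reduction for systems with inhomogeneous initial conditions. \emph{Automatica}, 47(3), 559--564.

\bibitem[McCarthy(1967)]{mccarthy}
McCarthy, C. A. (1967). $c_p$. \emph{Israel J. Math.}, 5, 249--271.

\bibitem[Redmann(2020)]{red20}
Redmann, M. (2020). Energy estimates and model order reduction for stochastic bilinear systems. \emph{Int. J. Control}, 93(8), 1954--1963.

\bibitem[Redmann(2021)]{red21}
Redmann, M. (2021). Bilinear systems -- A new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties. \emph{SIAM J. Control Optim.}, 59(4), 2477--2497.

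\bibitem[Redmann(2026)]{red26}
Redmann, M. (2026). Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction. arXiv:2607.07841.

\bibitem[Redmann and Pontes Duff(2021)]{source}
Redmann, M., \& Pontes Duff, I. (2021). Model order reduction for bilinear systems with non-zero initial states -- different approaches with error bounds. arXiv:2107.04269.

\bibitem[Redmann and Werner(2025)]{werner}
Redmann, M., \& Werner, J. (2025). Signature-based universal bilinear approximations for nonlinear systems and model order reduction. arXiv:2511.04303.

\bibitem[Sandberg and Rantzer(2004)]{sandberg}
Sandberg, H., \& Rantzer, A. (2004). Balanced truncation of linear time-varying systems. \emph{IEEE Trans. Autom. Control}, 49(2), 217--229.

\bibitem[Schetzen(1965)]{schetzen}
Schetzen, M. (1965). Measurement of the kernels of a non-linear system of finite order. \emph{Int. J. Control}, 1(3), 251--263.

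\bibitem[Unger and Gugercin(2019)]{unger}
Unger, B., \& Gugercin, S. (2019). Kolmogorov $n$-widths for linear dynamical systems. \emph{Adv. Comput. Math.}, 45, 2273--2286.

\bibitem[Zuyev et~al.(2024)]{zuyev}
Zuyev, A., Feng, L., \& Benner, P. (2024). Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029.

\end{thebibliography}

\end{document}
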